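# Sign-based box splitting: the sharp envelope from a maximum of quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy box splitting keeps the sub-box indicated by the gradient signs at the centre. Anikin, Gornov, Zarodnyuk and Gasnikov bounded its error by a scalar recursion and showed that one smooth convex function attains the bound at every step. We give a simpler proof. Each harmful step is produced by an explicit quadratic, and a smoothed maximum joins the quadratics. The sign condition survives because the new gradient is a convex combination of the old ones. The dimension is unchanged, while the function is now strongly convex, the starting centre is explicit and the tie rule is constant. We also derive the exact convergence criterion for quadratics directly, and show that tridiagonal quadratics approach the whole envelope under every tie rule.

**Keywords** Sign-based optimisation · Box localisation · Sharp error bounds · Regularised maximum · Diagonal dominance

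**Mathematics Subject Classification (2020)** 90C25 · 90C26 · 65K05

## 1 Introduction

A harmful sequence of signs is easy to write down. Finding one convex function that returns all of them takes more work. The problem arises for the iteration

$$
c_{k+1}=c_k-(1-\beta)\beta^k s_k,\qquad s_k\in\{-1,+1\}^n,\qquad s_{k,i}\,\partial_i f(c_k)\ge0, \tag{1}
$$

studied in [1]. Place the target at the origin, and suppose that a derivative can have a misleading sign only where $|x_i|\le\theta\|x\|_\infty$. The error is then at most $b_k$, where $b_k$ solves a scalar recursion. A function attaining this bound must mislead the method as much as possible along one trajectory and obey the sign condition everywhere. We meet these requirements one step at a time.

### 1.1 A three-dimensional example

Take $\beta=1/2$, $\theta=4/5$ and the starting centre of [1, Example 3.6]. Consider the two steps

$$
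p_0=(1,\,0.8,\,0.54)\ \longmapsto\ p_1=(0.5,\,1.3,\,1.04)\ \longmapsto\ p_2=(0.25,\,1.05,\,1.29).
$$

The errors $1$, $1.3$, $1.29$ are the largest possible. If zero derivatives are read as $-1$, the first step is the one taken on $q_0$ and the second is the one taken on $q_1$, where

$$
\begin{aligned}
q_0(x)&=x_0^2+\tfrac14(x_1-0.8x_0)^2+\tfrac14(x_2-0.8x_0)^2,\\
q_1(x)&=x_1^2+\tfrac14x_0^2+\tfrac14(x_2-0.8x_1)^2 .
\end{aligned}
$$

Both quadratics satisfy the sign condition. Moreover,

$$
q_0(p_0)=1.0169>0.8925=q_1(p_0),\qquad q_1(p_1)=1.7525>0.5549=q_0(p_1).
$$

The single function $\max\{q_0,q_1\}$ therefore produces both steps. It selects the right piece because the largest coordinate changes at each step, and $q_k$ mainly measures coordinate $k$. The general proof uses this mechanism and rounds off the maximum.

### 1.2 Results and their scope

Our main subject is the sharp envelope theorem, which consists of the upper bound [1, Proposition 3.3] and its attainability [1, Theorem 3.5]. We prove both for the full range of parameters, with the original dimension and all the original regularity properties. Table 1 shows where the argument becomes simpler.

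**Table 1.** The two proofs of attainability.

| Task | Proof in [1] | Present proof |
|---|---|---|
| Trajectory | Reachable-interval lemma and backward selection | Explicit start and explicit signs |
| Sign condition | Differentiation of an expected random maximum, then analysis of the winning index | Convex combination of linear gradients |
| Smoothness | Layer-cake formula off the origin, flat outer function at the origin | A convolution composed with polynomials |
| Lipschitz gradient | Hessian estimates from homogeneity | The function is quadratic outside a ball |

The other central result of [1] is the exact convergence criterion for quadratics [1, Theorem 4.3]. We prove it in full as well. Its original proof is already short, and the gain here is modest: one inequality replaces the averaged-Hessian theorem and the general error bound used there.

Finally, [1] leaves open whether the envelope is sharp for strongly convex quadratics, or under a prescribed tie rule. Proposition 3.3 shows that it is the exact supremum under both restrictions together. No result of [1] is used in any proof below.

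### 1.3 Relation to existing constructions

The method, the defect class, the recursion and the idea of giving each peak its own coordinate come from [1]. So do the use of a quadratic to force one wrong step and the adversarial centre in Sect. 4. The potential of [1] is also a smoothed maximum, taken over the squared coordinates with multiplicative noise. We know of no other proof of attainability.

The regularised maximum used here is standard [4, Chap. I, Lemma 5.18]. Azagra [2] uses smooth maxima to glue convex and strongly convex functions. Assigning one piece of a maximum to each query and then smoothing is a familiar device in oracle lower bounds; see Guzmán and Nemirovski [5]. Cesari and Colomboni [3, Lemma 22] force a prescribed trajectory in this way, with an extra branch controlling growth at infinity. Those two constructions start from affine pieces. Ours are quadratics with a common minimiser, so that each piece satisfies the global sign condition. Smooth convex interpolation [6] also prescribes finitely many gradients, but does not impose such a condition elsewhere.

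Section 2 gives the one-step estimate, Sect. 3 treats the envelope, and Sect. 4 proves the quadratic criterion. The two constructions of Sect. 3 are verified in the appendices.

## 2 Geometry and the sign defect

### 2.1 Notation and the oracle

Fix $1/2\le\beta<1$. The method of [1] has an aspect $w\in\mathbb R^n_{>0}$, an initial radius $r_0>0$ and a target $x^*$ in the initial box. Its $k$-th box has half-sizes $\beta^kr_0w_i$. The substitution $x_i\mapsto(x_i-x_i^*)/(r_0w_i)$ preserves derivative signs and turns the method into (1). We therefore take $x^*=0$, $w=\mathbf 1$ and $r_0=1$, and write

$$
R_k=\beta^k,\qquad h_k=R_k-R_{k+1},\qquad M_k=\|c_k\|_\infty,\qquad B_k=c_k+[-R_k,R_k]^n .
$$

Thus $M_0\le1$ and $c_{k+1}=c_k-h_ks_k$. The boxes are nested because $h_k+R_{k+1}=R_k$. A *tie rule* chooses $s_{k,i}$ when $\partial_if(c_k)=0$.

**Definition 2.1 (defect class).** Let $0\le\theta<1$. A function $f$, differentiable near a set $B$, belongs to $\mathcal M(\theta,B)$ if

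$$
|x_i|>\theta\|x\|_\infty\quad\Longrightarrow\quad x_i\,\partial_if(x)>0\qquad\text{for all }x\in B\text{ and all }i. \tag{2}
$$

For a symmetric matrix $H$ with positive diagonal, put

$$
\theta_w(H)=\max_i\frac{\sum_{j\ne i}|H_{ij}|w_j}{H_{ii}w_i}.
$$

If $\theta_{\mathbf 1}(H)\le\theta$, the off-diagonal part of $(Hx)_i$ has modulus at most $\theta H_{ii}\|x\|_\infty$. Hence

$$
\theta_{\mathbf 1}(H)\le\theta\quad\Longrightarrow\quad \tfrac12x^\top Hx\in\mathcal M(\theta,\mathbb R^n). \tag{3}
$$

### 2.2 One step

**Lemma 2.2 (signed error).** If $f\in\mathcal M(\theta,B_0)$, then under every tie rule

$$
-\theta M_k\le s_{k,i}c_{k,i}\le M_k,\qquad M_{k+1}\le\max\{M_k-h_k,\ \theta M_k+h_k\}. \tag{4}
$$

*Proof.* If $s_{k,i}c_{k,i}<-\theta M_k$, then (2) forces $s_{k,i}$ to have the sign of $c_{k,i}$, a contradiction. The upper bound $M_k$ is immediate. Finally, $|c_{k+1,i}|=|s_{k,i}c_{k,i}-h_k|$. ∎

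## 3 The envelope and its attainment

### 3.1 The scalar recursion

Define

$$
b_0=1,\qquad b_{k+1}=\max\{b_k-h_k,\ \theta b_k+h_k\},\qquad J=\min\{k\ge0:\ (1-\theta)b_k\ge2h_k\}.
$$

This $J$ is the switching index of [1], the first time at which the first branch gives the maximum.

**Proposition 3.1 (scalar envelope).** If $f\in\mathcal M(\theta,B_0)$, then $M_k\le b_k$ for all $k$ and every tie rule. The index $J$ is finite, and $J=0$ exactly when $\theta\le2\beta-1$. Moreover, $b_k\ge R_k$ and

$$
b_{k+1}=\theta b_k+h_k>b_k-h_k\quad(k<J),\qquad b_k=b_J-R_J+R_k\quad(k\ge J). \tag{5}
$$

In particular, $\lim_kM_k\le b_J-R_J$.

*Proof.* Induction in (4) gives $M_k\le b_k$. The excess $d_k=b_k-R_k$ starts at zero and never decreases. Put $\kappa=\theta+1-2\beta$. The first branch gives the maximum exactly when $(1-\theta)d_k\ge\kappa R_k$. If $\kappa\le0$, this holds for all $k$. If $\kappa>0$, it fails at $k=0$. In that case $d_1=\kappa>0$ and $R_k\downarrow0$, so it holds at some finite time and at all later times. This gives (5). ∎

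### 3.2 A strongly convex function attains every step

**Theorem 3.2 (attainability).** Let $1/2\le\beta<1$, $0\le\theta<1$ and $n=J+1$, with coordinates numbered $0,\dots,J$. There is a strongly convex $C^\infty$ function $F\in\mathcal M(\theta,\mathbb R^n)$, with globally Lipschitz gradient and unique minimiser $0$, for which the following holds. The centre

$$
c_{0,j}=b_j+\beta^j-1\qquad(0\le j\le J) \tag{6}
$$

lies in $[-1,1]^n$, and the run from it with all ties resolved as $-1$ satisfies

$$
\|c_k\|_\infty=b_k\qquad\text{for every }k\ge0.
$$

If $\theta\le2\beta-1$, one may take $F(x)=x^2$ on $\mathbb R$.

In this run, coordinate $j$ moves upwards until time $j$, when it reaches $b_j$. Step $k<J$ is produced by

$$
q_k(x)=x_k^2+\varepsilon\sum_{j<k}x_j^2+\varepsilon\sum_{j>k}(x_j-\theta x_k)^2. \tag{7}
$$

At time $k$, coordinate $k$ is strictly the largest in modulus. For small $\varepsilon$, the quadratic $q_k$ is therefore strictly the largest at that centre. We add one piece that takes over far from the origin, and set

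$$
q_J(x)=4\|x\|_2^2-K,\qquad F=\Phi(q_0,\dots,q_J), \tag{8}
$$

where $K$ is large and $\Phi$ is a mollified maximum. Appendix A contains the complete proof.

### 3.3 Quadratics approach the envelope under every tie rule

**Proposition 3.3 (quadratic sharpness).** Let $1/2\le\beta<1$, $0\le\theta<1$ and $\eta>0$. There are a positive definite tridiagonal matrix $H$ of order $J+1$ with $\theta_{\mathbf 1}(H)\le\theta$, and a centre $c_0\in[-1,1]^{J+1}$, such that every run on $\tfrac12x^\top Hx$ from $c_0$ satisfies

$$
b_k-\eta\le M_k\le b_k\qquad(k\ge0).
$$

The proof, in Appendix B, lowers the centre (6) by $\eta$ and couples each coordinate to its predecessor.

**Remark 3.4 (equality needs a tie).** Suppose that $J\ge1$, that $f\in\mathcal M(\theta,\mathbb R^n)$ is $C^1$, and that $M_1=b_1$. By (4) and (5), we must have $M_0=1$ and $s_{0,i}c_{0,i}=-\theta$ for some $i$. Thus $c_{0,i}\partial_if(c_0)\le0$. Increasing $|c_{0,i}|$ slightly makes (2) applicable, so continuity gives the reverse inequality. Hence $\partial_if(c_0)=0$, and ties cannot be avoided in Theorem 3.2.

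## 4 Matrix geometry: the quadratic threshold

We state the criterion in the original coordinates.

**Theorem 4.1 (universal quadratic criterion).** Let $f(x)=\tfrac12(x-x^*)^\top H(x-x^*)$, where $H$ is symmetric with positive diagonal. Fix $w>0$ and $1/2\le\beta<1$. The centres converge to $x^*$ for all initial boxes containing $x^*$ and all tie rules if and only if

$$
\theta_w(H)\le2\beta-1 .
$$

In that case $H$ is positive definite and $|c_{k,i}-x_i^*|\le\beta^kr_0w_i$ for all $k$ and $i$.

*Proof.* The substitution of Sect. 2.1 replaces $H$ by the congruent matrix $r_0^2\operatorname{diag}(w)H\operatorname{diag}(w)$, whose unweighted defect is $\theta_w(H)$. We may therefore use normalised coordinates. Put $\theta=\theta_{\mathbf 1}(H)$.

Suppose $\theta\le2\beta-1$. By (3) and (4), the bound $M_k\le R_k$ implies

$$
M_{k+1}\le\max\{\beta,\ \theta+1-\beta\}R_k=R_{k+1}.
$$

Since $\theta<1$, all Gershgorin discs of $H$ lie in the open right half-plane, so $H$ is positive definite.

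Suppose $\theta>2\beta-1$, and let row $i$ attain $\theta$. Start from $c_{0,i}=t:=\min\{\theta,1\}$ and $c_{0,j}=-\operatorname{sign}H_{ij}$ for $j\ne i$. Then $0\in B_0$ and $(Hc_0)_i=H_{ii}(t-\theta)\le0$, so $s_{0,i}=-1$ is allowed. Every point of the resulting box $B_1$ has $x_i\ge t-(2\beta-1)>0$, and all later centres lie in $B_1$. ∎

## 5 Discussion and conclusions

Condition (2) restricts the gradient at each point to a convex set, so it is preserved by smoothed maxima. This reduces attainability to finding one quadratic for each step and checking that it is the largest at the right centre.

The potential of [1] has properties that the theorem does not require and that ours lacks. For given $n$ it is independent of $\beta$, and its $i$-th derivative vanishes on the whole band $|x_i|\le\theta\|x\|_\infty$. Our function is fitted to one trajectory, and in return it is strongly convex.

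Both of our constructions use $J+1$ coordinates. They do not determine the worst-case error in a prescribed smaller dimension.

## Appendix A. Realising the envelope

### Proof of Theorem 3.2

If $J=0$, then $F(x)=x^2$ and $c_0=1$ give $c_k=R_k=b_k$. Assume $J\ge1$, so that $\theta>0$.

**The trajectory.** Put $a_j=b_j+R_j$. By (5),

$$
a_{k+1}=\theta b_k+R_k\quad(k<J),\qquad\text{so}\qquad 2=a_0>a_1>\dots>a_J>0. \tag{9}
$$

Thus the point $p_0=(a_j-1)_j$ of (6) lies in $[-1,1]^n$. For $k<J$ define

$$
p_{k+1}=p_k-h_k\sigma_k,\qquad
\sigma_{k,j}=\begin{cases}+1,& j\le k\text{ and }p_{k,j}>0,\\-1,&\text{otherwise.}\end{cases}
$$

Coordinate $j$ increases at every step before time $j$, so $p_{k,j}=a_j-R_k$ for $j\ge k$. We claim that, for $0\le k\le J$,

$$
p_{k,k}=b_k,\qquad -b_k<p_{k,j}\le\theta b_k\quad(j>k),\qquad |p_{k,j}|<b_k\quad(j<k). \tag{10}
$$

The first two assertions follow from (9) and $R_k\le b_k$. The third follows by induction. Indeed, if $j\le k<J$ and $|p_{k,j}|\le b_k$, then (5) gives

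$$
|p_{k+1,j}|=\bigl||p_{k,j}|-h_k\bigr|\le\max\{b_k-h_k,\ h_k\}<\theta b_k+h_k=b_{k+1}.
$$

**The quadratics.** For $k<J$, the form (7) is positive definite, and

$$
\tfrac12\partial_jq_k(x)=
\begin{cases}
\varepsilon x_j,& j<k,\\
\bigl(1+\varepsilon\theta^2(J-k)\bigr)x_k-\varepsilon\theta\sum_{l>k}x_l,& j=k,\\
\varepsilon(x_j-\theta x_k),& j>k.
\end{cases}
$$

For $0<\varepsilon\le1/J$, it belongs to $\mathcal M(\theta,\mathbb R^n)$ by (3). Its gradient signs at $p_k$, with zeros read as $-1$, are exactly $\sigma_k$. For $j\ne k$ this follows from the display and (10). For $j=k$ it follows from (2), since $p_{k,k}=\|p_k\|_\infty>0$.

For $l<J$ we have $q_l(p_k)\to p_{k,l}^2$ as $\varepsilon\to0$. By (10), we can fix $\varepsilon\le1/J$ so small, and then $K$ in (8) so large, that for some $\delta>0$

$$
q_k(p_k)>q_l(p_k)+2\delta\qquad(k<J,\ \ l\le J,\ \ l\ne k). \tag{11}
$$

The piece $q_J$ also satisfies (2). Since $q_k(x)\le3\|x\|_2^2$ for $k<J$, the piece $q_J$ exceeds every other piece by more than $2\delta$ outside a ball.

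**The smoothed maximum.** Let $\omega$ be an even $C^\infty$ probability density supported in $[-\delta,\delta]^{J+1}$, and put

$$
\Phi(t)=\int\max_{0\le k\le J}(t_k-z_k)\,\omega(z)\,dz .
$$

This convolution is smooth, convex and nondecreasing in each variable. It satisfies $\Phi(t+\tau\mathbf 1)=\Phi(t)+\tau$, so its partial derivatives are nonnegative and sum to one. Also, $\Phi(t)=t_k$ whenever $t_k$ exceeds all other entries by more than $2\delta$.

Write $q=(q_0,\dots,q_J)$, $F=\Phi\circ q$ and $\lambda_k=(\partial_k\Phi)\circ q$. Then $F\in C^\infty(\mathbb R^n)$, and

$$
\nabla F=\sum_k\lambda_k\nabla q_k,\qquad
\nabla^2F=\sum_k\lambda_k\nabla^2q_k+(Dq)^\top\,\nabla^2\Phi(q)\,Dq .
$$

The first identity shows that $F$ satisfies (2) and that $\nabla F(0)=0$. In the second, the last term is positive semidefinite and the sum is a convex combination of finitely many fixed positive definite matrices. Hence $F$ is strongly convex, with unique minimiser $0$. Outside a ball $F=q_J$, so $\nabla^2F$ is bounded and $\nabla F$ is globally Lipschitz.

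**Completion of the proof.** By (11), $F=q_k$ near $p_k$ for each $k<J$. The run from $c_0=p_0$ therefore uses the signs $\sigma_0,\dots,\sigma_{J-1}$. It has $c_k=p_k$, and hence $M_k=b_k$, for $k\le J$. Whatever signs follow, for $k\ge J$ we have

$$
c_{k,J}\ge b_J-(h_J+\dots+h_{k-1})=b_J-R_J+R_k=b_k .
$$

Proposition 3.1 supplies the reverse inequality $M_k\le b_k$. ∎

## Appendix B. The tridiagonal witness

### Proof of Proposition 3.3

For $J=0$, take $x^2$ and $c_0=1$ again. Otherwise let $a_j$ be as in (9), and decrease $\eta$ if necessary so that $\eta\le a_J$. Put

$$
\varepsilon=\frac{(1-\theta)\eta}{7},\qquad t=\frac{\theta}{1+\varepsilon},\qquad
x^\top Hx=x_0^2+\sum_{j=1}^J\varepsilon^j(x_j-tx_{j-1})^2 .
$$

The symmetric matrix $H$ is tridiagonal and positive definite. In row $j$, the diagonal entry is at least $\varepsilon^j$, and the other entries have total modulus at most $t(\varepsilon^j+\varepsilon^{j+1})=\theta\varepsilon^j$. Thus $\theta_{\mathbf 1}(H)\le\theta$.

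Start from $c_{0,j}=a_j-1-\eta\in[-1,1]$. Then $M_k\le b_k$ by (3) and Proposition 3.1. All centres lie in $B_0\subseteq[-2,2]^{J+1}$. Since $\theta-t=\varepsilon t$, on this cube we have, for $j\ge1$,

$$
\begin{aligned}
\varepsilon^{-j}(Hx)_j&=x_j-\theta x_{j-1}+\varepsilon t\,x_{j-1}-\varepsilon t\,(x_{j+1}-tx_j)\\
&\le x_j-\theta x_{j-1}+6\varepsilon ,
\end{aligned} \tag{12}
$$

where the term $\varepsilon t(x_{j+1}-tx_j)$ is absent for $j=J$.

We show by induction on $k\le J$ that $c_{k,j}=a_j-R_k-\eta$ for all $j\ge k$. This holds at $k=0$. By (9), $a_j=\theta a_{j-1}+(1-\theta)R_{j-1}$. If the claim holds at time $k$, then for $j>k$

$$
c_{k,j}-\theta c_{k,j-1}=(1-\theta)(R_{j-1}-R_k-\eta)\le-7\varepsilon .
$$

By (12), the derivatives in these coordinates are strictly negative. Each of them increases by $h_k$ under every tie rule, which completes the induction.

It follows that $c_{k,k}=b_k-\eta$ for $k\le J$. For $k\ge J$,

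$$
c_{k,J}\ge b_J-\eta-(R_J-R_k)=b_k-\eta .
$$

Hence $M_k\ge b_k-\eta$ for all $k$. ∎
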